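# A Short Proof of Two Step Convergence for Community-Enhanced Network Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

CESSNA is a block Frank–Wolfe method for aligning two graphs with known communities. Yu, Sussman and Lyzinski showed that, in a dense correlated stochastic blockmodel, it reaches the true correspondence in two steps from every initialization with enough correct matches. We give a short proof of their theorem that relies only on McDiarmid's inequality and Birkhoff's theorem. The gradient is approximated on the whole feasible polytope, and the approximation is applied at the point where the line search stops. This removes both the step size analysis and the enumeration of permutations by their fixed points. The proof also gives a stronger statement: for communities of size $c$, an initial trace of order $\sqrt{c\log c}$ per block suffices, for any number of communities and with no hypothesis on expected traces.

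## 1 INTRODUCTION

Let $A$ and $B$ be the adjacency matrices of two graphs on $n$ vertices. Network alignment, or *graph matching*, asks for a relabeling of one graph under which it shares as many edges as possible with the other. The FAQ algorithm (Vogelstein et al., 2015) relaxes this problem to doubly stochastic matrices and applies the method of Frank and Wolfe (1956). Fishkind et al. (2019) extended FAQ to use seeds, and Yu et al. (2026) introduced `CESSNA`, which updates the matching one community at a time.

The main theorem of Yu et al. (2026) concerns correlated blockmodels with $K$ communities of size $c$. With high probability, `CESSNA` finds the true correspondence in two steps, simultaneously from all initializations whose blocks have traces in a range beginning at order $\sqrt{Kc^{1+2\delta}}$. This paper reproves that theorem, with three contributions:

**1:** We reduce the probabilistic work to one tail bound, followed by two union bounds in which all terms are equal.

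**2:** We treat the search direction and the line search by the same deterministic argument, without determining the length of the first step.

**3:** We lower the required trace to order $\sqrt{c\log c}$ and obtain failure probability $e^{-\Omega(Kc)}$. The restrictions on $K$, the upper bound on the initial trace and the hypothesis on expectations all disappear.

## 2 THE GRAPH MATCHING PROBLEM

Write $[K]=\{1,\dots,K\}$ and $\langle M,N\rangle=\operatorname{tr}(M^\top N)$. Let $J$ be the all-ones matrix and $\mathcal D_c$ the set of $c\times c$ doubly stochastic matrices. Logarithms are natural. For symmetric $A$ and $B$, the indefinite relaxation of graph matching maximizes
$$f(X)=\operatorname{tr}(AXBX^\top)$$
over doubly stochastic $X$. Its gradient is $2AXB$.

Lyzinski et al. (2016) identified the global maximizer of $f$ for correlated random graphs by combining concentration, a union bound over pairs of permutations, and Birkhoff's theorem. We use the same combination to control the gradient.

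The closest work is the two step analysis of FAQ by Fang et al. (2018) and its adaptation to `CESSNA` by Yu et al. (2026), which is the only earlier proof of the block theorem known to us. We keep their plan of reaching a neighborhood of the truth in one step and finishing in the next. Our computation of the mean is an entrywise form of Eqs. (5)–(6) of Fang et al.

Those proofs control the *sign* of expressions $\operatorname{tr}(ADB(Q-P))$ for triples of permutations. Yu et al. represent each edge pair by three independent Bernoulli variables, apply an inequality derived from Alon et al. (1997), and sum over permutations according to their numbers of fixed points. A separate argument in each phase shows that the line search takes a full step, so that the iterate remains a permutation. We instead bound an *additive error* for all permutations, whatever their trace. Such a bound passes to the entire polytope, so fractional iterates need no special treatment.

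The comparison of diagonal and off-diagonal entries of $AXB$ used in Section 4.1 is standard in matching from noisy seeds (Lubars and Srikant, 2018; Yu et al., 2021; Araya et al., 2022). The last two papers obtain the scale $\sqrt{n\log n}$ for a single initialization independent of the graphs. Barak et al. (2018), Mao et al. (2021) and Araya et al. (2022) refine nearly correct matchings that may depend on the graphs. These results concern algorithms without a line search, and we do not invoke them.

## 3 METHOD AND THEORETICAL ANALYSIS

Partition the $n=Kc$ vertices into communities $V_1,\dots,V_K$ of size $c\ge2$. The iterates are block diagonal, and we track them through the convex sets
$$\mathcal S(s)=\{X_1\oplus\cdots\oplus X_K:\ X_i\in\mathcal D_c\text{ and }\operatorname{tr}X_i\ge s\text{ for all }i\}.$$
Let $G_j(X)$ be the diagonal block of $AXB$ indexed by $V_j$. The gradient of $f$ with respect to $X_j$ is $2G_j(X)$.

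### 3.1 CESSNA

An *update of block $j$ at $X\in\mathcal S(0)$* has two parts.

**i. Search direction.** Choose $Q\in\mathcal D_c$ maximizing $\langle G_j(X),Q\rangle$. If seeds are supplied, $Q$ is required to fix them. In either case $I$ is a candidate.

**ii. Line search.** Keeping the other blocks fixed, move $X_j$ to a point of the segment from $X_j$ to $Q$ that maximizes $f$. Call the resulting matrix $X'$.

(Eq. (6) of Yu et al. (2026) omits the minus sign of their objective $-f$. Their proof maximizes $f$, as above.)

A *step* takes $P^{(t)}$ to $P^{(t+1)}$ by updating every block once. The order and the resolution of ties may be arbitrary. Each update may use either the old or the new values of the blocks already visited. The algorithm halts when $\|P^{(t+1)}-P^{(t)}\|_F\le\varepsilon$ and outputs a nearest block diagonal permutation matrix.

We use the optimality of $Q$ and $X'$ only through the inequalities
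$$\langle G_j(X),\,I-Q\rangle\le0, \tag{1}$$
$$\langle G_j(X'),\,Q-X'_j\rangle\le0. \tag{2}$$
The first holds because $I$ is a candidate direction. The second holds because moving from $X'_j$ toward $Q$ stays on the segment, so the derivative of $f$ in that direction cannot be positive.

### 3.2 Theoretical Convergence

**Definition 1** (Correlated Stochastic Blockmodel). Let $\mathbf P=(p_{ij})$ and $\mathbf R=(r_{ij})$ be symmetric matrices in $[0,1]^{K\times K}$, and let $g$ be the community membership function. We write $(A,B)\sim\mathrm{CorrSBM}(\mathbf P,\mathbf R,g)$ if $A$ and $B$ are symmetric with zero diagonal and:

1. The pairs $(A[u,v],B[u,v])$, $u<v$, are independent.
2. For distinct $u\in V_i$ and $v\in V_j$, the entries $A[u,v]$ and $B[u,v]$ are Bernoulli$(p_{ij})$ with covariance $\gamma_{ij}=r_{ij}p_{ij}(1-p_{ij})$.

The true correspondence is $I$. Following Yu et al. (2026), put $C=\min_{i,j}\gamma_{ij}$, and note that $C\le1/4$.

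**Theorem 1.** *Let $(A,B)\sim\mathrm{CorrSBM}(\mathbf P,\mathbf R,g)$ with $C>0$, and suppose that*
$$L:=160\,C^{-2}\sqrt{c\log c}\le c/2 .$$
*With probability at least $1-4e^{-C^2n/200}$, the following holds simultaneously for all $P^{(0)}\in\mathcal S(L)$. The iterates of `CESSNA`, run with the true communities, satisfy $P^{(t)}=I$ for all $t\ge2$, and its output is $I$ for every tolerance $0<\varepsilon\le C\sqrt c/8$.*

Yu et al. (2026) work with parameters of constant order. In particular, $C$ enters their constants $a_1,a_2$ and is bounded below by a constant $C_0>0$. Their theorem is therefore contained in the following statement.

**Corollary 1** (Theorem 1 of Yu et al., 2026). *Suppose $C\ge C_0>0$. Fix $\delta\in(0,1/2)$ and any $a_1,a_2>0$, and set*
$$\ell=a_1\sqrt{Kc^{1+2\delta}},\qquad m=a_2c^{1-\delta}\log c/\sqrt K .$$
*There is a constant $a_3$ such that, with probability at least $1-a_3K^5e^{-C_0^2c/200}$, `CESSNA` reaches $I$ within two steps from every $\oplus_iP_i\in\mathcal S(0)$ with $\ell\le\operatorname{tr}P_i\le c-2m$ for all $i$.*

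*Proof.* There is a $c_0$, depending only on $C_0$, $\delta$ and $a_1$, such that $L\le\min(\ell,c/2)$ for all $c\ge c_0$. Take $a_3=4e^{C_0^2c_0/200}$. For $c\ge c_0$ Theorem 1 applies, and for $c<c_0$ the probability bound is trivial. $\square$

The original statement also assumes two growth conditions on $m$ and a lower bound on certain expected traces. None of these is needed.

## 4 PROOF OF THEOREM 1

The theorem follows from Lemma 1 and Propositions 1 and 2 below. We use two classical results.

* **McDiarmid (1989).** Let $F$ be a function of independent random elements indexed by $e$, such that changing element $e$ changes $F$ by at most $d_e$. Then $\mathbb P(|F-\mathbb EF|\ge t)\le2\exp(-2t^2/\sum_ed_e^2)$ for $t>0$.
* **Birkhoff (1946).** $\mathcal D_c$ is the convex hull of the $c\times c$ permutation matrices.

The assumption $L\le c/2$ reads $C^2c\ge320\sqrt{c\log c}$. It implies
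$$c\ge320,\qquad Cn\ge320,\qquad \frac{\log n}{n}\le\frac{\log c}{c}\le\frac{C^2}{400}. \tag{3}$$

### 4.1 One Step Convergence

We begin with the only probabilistic statement in the proof. Define the error matrix $N_j(X)$ by
$$G_j(X)=\mu_jJ+w_j(X)\,I+N_j(X),\qquad \mu_j=c\sum_ip_{ij}^2,\qquad w_j(X)=\sum_i\gamma_{ij}\operatorname{tr}X_i. \tag{4}$$
It is an affine function of $X$.

**Lemma 1.** *With probability at least $1-4e^{-C^2n/200}$, the following hold for all $j\in[K]$:*

*(a) every entry of $N_j(I)$ has absolute value less than $Cn/4$;*

*(b) $|\langle N_j(X),Y\rangle|\le5n\sqrt{c\log c}$ for all $X\in\mathcal S(0)$ and $Y\in\mathcal D_c$.*

*Proof.* Fix $j$ and a block diagonal permutation matrix $X$, with associated permutation $\pi$. For $u,v\in V_j$,
$$G_j(X)[u,v]=\sum_{x=1}^nA[u,x]\,B[\pi(x),v].$$

*Mean.* Let $x\in V_i$ with $x\ne u$ and $\pi(x)\notin\{u,v\}$. Then neither $\{u,x\}$ nor $\{\pi(x),v\}$ is a loop, and the two pairs coincide exactly when $u=v$ and $\pi(x)=x$. The term indexed by $x$ therefore has mean
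$$p_{ij}^2+\gamma_{ij}\mathbf 1\{u=v,\ \pi(x)=x\}.$$
This expression always lies in $[0,1]$, so it errs by at most $1$ for each of the at most three excluded values of $x$. Summing over $x$ gives $|\mathbb E\,N_j(X)[u,v]|\le3$.

*Concentration.* Let $Y$ be a $c\times c$ zero-one matrix with $k\ge1$ ones, no two in the same row or column. Then $\langle G_j(X),Y\rangle$ is a sum of $kn$ zero-one terms $A[u,x]B[\pi(x),v]$. Each term is identified by the ordered pair $(u,x)$, and also by the ordered pair $(\pi(x),v)$. So if $d_e$ counts the terms involving the unordered vertex pair $e$, then $d_e\le4$ and $\sum_ed_e\le2kn$. Hence $\sum_ed_e^2\le8kn$. McDiarmid's inequality, applied to the independent pairs $(A[e],B[e])$, and the bound on the mean give
$$\mathbb P\big(|\langle N_j(X),Y\rangle|\ge3k+t\big)\le2e^{-t^2/(4kn)}. \tag{5}$$

*Part (a).* Take $X=I$, $k=1$ and $t=Cn/5$. By (3), $3+t\le Cn/4$. There are $Kc^2$ entries, so (a) fails with probability at most $2Kc^2e^{-C^2n/100}$.

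*Part (b).* Take $k=c$ and $t=4n\sqrt{c\log c}$. By (3), $3c+t\le5n\sqrt{c\log c}$, and the right side of (5) is $2c^{-4n}$. There are $K(c!)^{K+1}\le Kc^{2n}$ choices of $j$ and of permutation matrices $X,Y$. So (b) holds for all of them, except with probability at most $2Kc^{-2n}$. Since $\langle N_j(X),Y\rangle$ is affine in each of $X$ and $Y$, Birkhoff's theorem, applied to each block, extends the bound to $\mathcal S(0)\times\mathcal D_c$.

By (3), the total failure probability is at most $4n^2e^{-C^2n/100}\le4e^{-C^2n/200}$. $\square$

From now on, fix graphs satisfying (a) and (b). The rest of the argument is deterministic.

**Proposition 1.** *If $X\in\mathcal S((1-C/4)c)$, then every update of block $j$ at $X$ gives $X'_j=I$.*

*Proof.* Let $Z\in\mathcal S((1-C/4)c)$. The positive entries of $Z-I$ sum to $n-\operatorname{tr}Z\le Cn/4$, and so do the absolute values of its negative entries. Because $A$ and $B$ are zero-one matrices, each entry of $A(Z-I)B$ is the sum of a subset of the entries of $Z-I$. It therefore has absolute value at most $Cn/4$.

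Together with (a), this shows that $G_j(Z)$ differs from $\mu_jJ+w_j(I)I$ by less than $Cn/2$ in each entry. Since $w_j(I)\ge Cn$, every diagonal entry of $G_j(Z)$ exceeds every off-diagonal entry. Thus, for $Y\in\mathcal D_c$ with $Y\ne I$,
$$\langle G_j(Z),I-Y\rangle=\sum_{u\ne v}Y[u,v]\big(G_j(Z)[u,u]-G_j(Z)[u,v]\big)>0. \tag{6}$$

Comparing (1) with (6) at $Z=X$ gives $Q=I$. Then $X'\in\mathcal S((1-C/4)c)$ by convexity, and comparing (2) with (6) at $Z=X'$ gives $X'_j=I$. $\square$

### 4.2 Two Step Convergence

**Proposition 2.** *If $X\in\mathcal S(L)$, then every update of block $j$ at $X$ gives $\operatorname{tr}X'_j\ge(1-C/8)c$.*

*Proof.* Let $Z\in\mathcal S(L)$ and $Y,Y'\in\mathcal D_c$. Since $\langle J,Y-Y'\rangle=0$, (4) and (b) give
$$\langle G_j(Z),Y-Y'\rangle\ge w_j(Z)(\operatorname{tr}Y-\operatorname{tr}Y')-10n\sqrt{c\log c}.$$
As $w_j(Z)\ge CKL$, it follows that
$$\langle G_j(Z),Y-Y'\rangle\le0\quad\Longrightarrow\quad\operatorname{tr}Y-\operatorname{tr}Y'\le\frac{10n\sqrt{c\log c}}{CKL}=\frac{Cc}{16}. \tag{7}$$

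Applying (7) to (1) gives $\operatorname{tr}Q\ge c-Cc/16\ge L$. Then $X'\in\mathcal S(L)$ by convexity, and applying (7) to (2) gives
$$\operatorname{tr}X'_j\ge\operatorname{tr}Q-Cc/16\ge(1-C/8)c.\qquad\square$$

*Proof of Theorem 1.* Let $P^{(0)}\in\mathcal S(L)$. Since $(1-C/8)c\ge L$, Proposition 2 shows inductively that every update of the first step is made at a point of $\mathcal S(L)$. Hence $P^{(1)}\in\mathcal S((1-C/8)c)$. In the same way, Proposition 1 shows that any step beginning in $\mathcal S((1-C/4)c)$ stays in that set and ends at $I$. Thus $P^{(t)}=I$ for all $t\ge2$.

It remains to check that the algorithm does not halt too early. If $P^{(1)}\ne I$, then $P^{(0)}\notin\mathcal S((1-C/4)c)$, so the first step raised the trace of some block by more than $Cc/8$. By Cauchy–Schwarz, $\|P^{(1)}-P^{(0)}\|_F>C\sqrt c/8\ge\varepsilon$, and the second step is taken. The final iterate is therefore $I$, which rounding leaves unchanged. $\square$

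## 5 CONCLUSION

Up to a constant matrix and a uniformly controlled error, each block gradient of the relaxed objective is a multiple of the identity. Two step convergence of `CESSNA` follows by using this fact before and after each line search, through the optimality conditions (1) and (2). The argument proves the theorem of Yu et al. (2026) under fewer hypotheses and for a larger set of initializations. With $K=1$, it also gives two step convergence of FAQ on dense correlated Erdős–Rényi graphs from every doubly stochastic initialization whose trace exceeds a sufficiently large constant times $\sqrt{n\log n}$.
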